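# INVARIANT CONES AND CONDITIONS FOR GLOBAL CONVERGENCE OF A NONSYMMETRIC PRECONDITIONED EIGENSOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embree and Lehoucq proved that a simple preconditioned iteration converges to the leftmost eigenpair of a real nonsymmetric matrix. Their theorem requires that the eigenvector also be an eigenvector of the preconditioner, that an associated differential equation converge, and that the iteration begin with sufficiently small steps. We give conditions for convergence that involve none of these requirements. Let the matrix have a simple, strictly leftmost eigenvalue and a positive definite symmetric part $H$, and let $\gamma$ be the error of the preconditioner in the $H$-norm. If $\gamma$ is below an explicit bound, the fixed-step iteration converges from every starting vector outside a Lipschitz hypersurface, with a nonasymptotic error estimate. When the ratio of the two smallest eigenvalues of $H$ is at most $q<1$, the condition $\gamma<(1-q)/(1+q)$ gives convergence from almost every starting vector in two cases. In the first, the skew part is sufficiently small relative to $H$, independently of the dimension. In the second, $q\ge 2/3$ and the skew part, however large, annihilates the lowest eigenvector of $H$. In neither case can the constant be increased.

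**Key words.** eigenvalues, preconditioned eigensolvers, inverse iteration, invariant cones, global convergence

**AMS subject classifications.** 15A18, 37C70, 65F08, 65F15

## 1. Introduction.

Let $A\in\mathbb R^{n\times n}$, $n\ge2$, be a nonsymmetric matrix whose leftmost eigenvalue $\lambda_1$ and eigenvector $x_1$ are wanted, and let $N$ be a real nonsingular matrix with which linear systems are cheap to solve. The simplest eigensolver that uses $N$ is

$$
p_{k+1}=p_k+hN^{-1}(\theta_k-A)p_k,\qquad \theta_k=\theta(p_k),\qquad \theta(p)=\frac{p^TAp}{p^Tp}. \tag{1.1}
$$

It is the forward Euler method, with step size $h>0$, for

$$
\dot p=N^{-1}(\theta(p)-A)p. \tag{1.2}
$$

We ask how good $N$ must be for (1.1) to find $x_1$ from an essentially arbitrary starting vector.

For symmetric positive definite $A$, the standard hypothesis is $\|I-hN^{-1}A\|_A<1$. The Rayleigh quotients then decrease, and Knyazev and Neymeyr [9] give a sharp rate of convergence to $\lambda_1$ once $\theta_k<\lambda_2$; see [2] for a short proof that allows nonsymmetric $N$. Alimisis, Kressner, Shao, and Vandereycken [1] prove convergence of a variant under a condition on $p_0$ that is often weaker. These arguments use the fact that $x_1$ minimizes $\theta$, which generally fails for nonsymmetric $A$.

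The result closest to ours is that of Embree and Lehoucq [3, Theorem 6.3]. In orthonormal coordinates with $x_1=e_1$, write

$$
A=\begin{bmatrix}\lambda_1&d^T\\0&C\end{bmatrix},\qquad N^{-1}=\begin{bmatrix}\ast&\ast\\ \ast&M\end{bmatrix},\qquad J=I+hM(\lambda_1-C). \tag{1.3}
$$

They assume that $N$ is symmetric positive definite and block diagonal in these coordinates, that $\|J\|_2<\kappa(N)^{-1/2}$, and that the solution of (1.2) starting at $p_0$ converges in angle to $x_1$. They conclude that, after a preliminary phase with a sufficiently small step size, (1.1) converges at the rate $\|J\|_2$. They name the relaxation of the conditions on $N$ as a problem for further work.

Other nonsymmetric results concern different methods. Global convergence of (1.2) is known for $N=I$ [3, Theorem 4.4], and Tsuzuki and Ohki [15] prove it for the corresponding subspace flow. Analyses of inexact inverse iteration [4, 5] assume that an inner solver meets a prescribed tolerance at each step. We know of no global theorem for (1.1) that allows both a nonsymmetric matrix and an unstructured preconditioner.

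Our main result, Theorem 4.3, is such a theorem. Shift $A$ so that its symmetric part $H$ is positive definite, and put $\gamma=\|I-hN^{-1}A\|_H$. If $\lambda_1$ is simple and strictly leftmost, and $\gamma$ is below an explicit positive bound, then the starting vectors from which (1.1) fails to converge to $x_1$ form a Lipschitz hypersurface. The delay before convergence is at most logarithmic in the reciprocal of the distance to that hypersurface.

For two classes of matrices we find the best possible bound on $\gamma$. Suppose the two smallest eigenvalues of $H$ satisfy $\mu_1\le q\mu_2$ with $0<q<1$, and set

$$
\gamma_q=\frac{1-q}{1+q}. \tag{1.4}
$$

The condition $\gamma<\gamma_q$ gives convergence from almost every $p_0$ if the skew part of $A$ is small enough in terms of $q$ and $\gamma$. For $q\ge2/3$ it does so for any skew part that annihilates the lowest eigenvector of $H$, and hence for normal $A$. Above $\gamma_q$, in sufficiently high dimension, an arbitrarily small skew part can make a wrong eigenvector attracting. For symmetric $A$ this cannot happen for any $\gamma<1$.

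The proofs borrow several ideas. Reading (1.1) as a perturbed inverse iteration is due to Neymeyr; see [9]. Indefinite quadratic forms that increase along differences of orbits were used by Smith [13], and their frequency-domain characterization is developed in [10]. Invariant Lipschitz hypersurfaces are familiar from monotone dynamics [14]. Our counterexample is built on the fact, going back to Kahan [7, 8], that a nilpotent matrix of norm one can be nearly symmetric; see also [6].

Section 2 removes the restrictions on $N$ from the theorem of Embree and Lehoucq by a standard linearization. Section 3 derives global convergence from a cone inequality, and section 4 verifies that inequality to obtain the main result. Section 5 shows that (1.4) is the critical value.

## 2. Local convergence.

The following application of Ostrowski's theorem [11, section 10.1] shows that the blocks marked $\ast$ in (1.3) play no local role. We shall also need it at unwanted eigenvectors.

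**Theorem 2.1.** *Let $(\lambda,x)$ be any real eigenpair of $A$, and define $d$ and $J$ by (1.3) with $(\lambda,x)$ in place of $(\lambda_1,x_1)$. Suppose $\|J\|\le r$ in some induced norm, where $0<r<1$. If $\angle(p_0,x)$ is sufficiently small, then*

$$
\sin\angle(p_k,x)=O(r^k),\qquad |\theta_k-\lambda|=O(r^k), \tag{2.1}
$$

*and $|\theta_k-\lambda|=O(r^{2k})$ if $d=0$.*

*Proof.* For $p=[1;z]$ we have

$$
\theta(p)-\lambda=\frac{d^Tz+z^T(C-\lambda)z}{1+z^Tz},\qquad (\theta(p)-A)p=\begin{bmatrix}0\\(\lambda-C)z\end{bmatrix}+O(\|z\|^2).
$$

Thus, if $p_k$ is a multiple of $[1;z_k]$ with $z_k$ small, then

$$
z_{k+1}=Jz_k+O(\|z_k\|^2). \tag{2.2}
$$

Hence $\|z_{k+1}\|\le r\|z_k\|(1+c\|z_k\|)$ for a constant $c$. For small $z_0$ the $z_k$ decay geometrically, so $\prod_k(1+c\|z_k\|)$ converges and $z_k=O(r^k)$. The formula for $\theta(p)-\lambda$ gives the rest. □

Any $r<1$ larger than the spectral radius of $J$ is admissible. If the solution of (1.2) converges in angle to $x_1$, then convergence of Euler's method on a finite interval shows that small preliminary steps reach the neighborhood in Theorem 2.1. This recovers [3, Theorem 6.3], read with a positive rate, without symmetry, definiteness, block structure, or the factor $\kappa(N)^{-1/2}$. The harder task is to dispense with the preliminary phase and the assumption on (1.2).

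## 3. Inverse iteration and invariant cones.

### 3.1. A perturbed inverse iteration.

A real shift of $A$ does not change (1.1). We therefore assume from now on that

$$
A=H+S,\qquad H=H^T\ \text{positive definite},\qquad S=-S^T.
$$

Unless stated otherwise, inner products, norms, angles, and adjoints now refer to $(v,w)=w^THv$. The Euclidean norm is written $\|\cdot\|_2$. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $H$, and let $u$ be a unit eigenvector for $\mu_1$. Define

$$
G=H^{-1},\qquad B=A^{-1},\qquad K=H^{-1}S,\qquad E=I-hN^{-1}A,
$$

$$
\gamma=\|E\|,\qquad s=\|K\|,\qquad \omega=\|Ku\|\le s.
$$

Thus $s$ measures the whole skew part, and $\omega$ only its action on $u$.

The operator $G$ is self-adjoint, $K$ is skew-adjoint, and $B=(I+K)^{-1}G$. The two terms in $Gv=Bv+KBv$ are orthogonal, so

$$
\|B\|\le1/\mu_1,\qquad \|G-B\|\le1/\mu_1. \tag{3.1}
$$

Put $\tau(p)=1/\theta(p)=(Gp,p)/(p,p)$. Since $hN^{-1}=(I-E)B$, the iteration reads $p_{k+1}=\theta_k\Phi(p_k)$, where

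$$
\Phi(p)=Bp+E\big(\tau(p)p-Bp\big),\qquad \Phi(0)=0. \tag{3.2}
$$

The map $\Phi$ is continuous, and $\Phi(cp)=c\Phi(p)$ for all real $c$. Hence $p_k$ is a positive multiple of $\Phi^k(p_0)$, and we identify the two. If $(\lambda,x)$ is a real eigenpair of $A$, then $\Phi(x)=x/\lambda$ for every $E$.

Let $D_p$ be the derivative of $p\mapsto\tau(p)p$ at $p\ne0$.

**Lemma 3.1.** *With $\tau=\tau(p)$, we have $\|(D_p-G)v\|=\|(G-\tau)v\|$ for all $v$. If $\mu_1=1$, then $\|D_p\|^2\le2\tau(2-\tau)$.*

*Proof.* We may take $\|p\|=1$. Then $D_pv=\tau v+2((G-\tau)v,p)\,p$. So $(G-D_p)v$ is the reflection of $(G-\tau)v$ in the hyperplane $p^\perp$, which proves the first claim.

The vector $(G-\tau)p$ is orthogonal to $p$. When $\mu_1=1$, its norm $\sigma$ satisfies $\sigma^2=\|Gp\|^2-\tau^2\le\tau-\tau^2$. In a suitable orthonormal basis, $D_p=\left[\begin{smallmatrix}\tau&2\sigma\\0&\tau\end{smallmatrix}\right]\oplus\tau I$. Therefore

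$$
\|D_p\|^2=\big(\sigma+\sqrt{\sigma^2+\tau^2}\big)^2\le\tau\big(2-\tau+2\sqrt{1-\tau}\big)\le2\tau(2-\tau).\qquad\square
$$

### 3.2. Invariant cones.

In place of a decreasing Rayleigh quotient, we seek a quadratic form $V$ and constants $\rho,\varepsilon>0$ such that

$$
V\big(\Phi(p)-\Phi(p')\big)\ge\rho^2V(p-p')+\varepsilon\|p-p'\|^2. \tag{3.3}
$$

Taking $p'=0$ shows that the cone $\{V>0\}$ is then forward invariant. For a linear map, (3.3) is covered by the classical inertia theorem, which we use in the following form.

**Lemma 3.2.** *Suppose $V(Bv)\ge\rho^2V(v)+\varepsilon\|v\|^2$ for all $v$. Then $B$ has no eigenvalue of modulus $\rho$. The form $V$ is negative definite on the spectral subspace of $B$ for $|z|<\rho$, and positive definite on that for $|z|>\rho$.*

*Proof.* Extend $V$ to a Hermitian form. The inequality persists, and it excludes eigenvalues of modulus $\rho$. For $v\ne0$, the sequence $\rho^{-2k}V(B^kv)$, $k\in\mathbb Z$, is strictly increasing. It tends to zero as $k\to\infty$ on the first subspace, and as $k\to-\infty$ on the second. □

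**Theorem 3.3.** *Let $V$ have one positive and $n-1$ negative squares, with $|V(v)|\le\|v\|^2$, and let (3.3) hold for all $p,p'$. Let $(\lambda_1,x_1)$ be a real eigenpair of $A$ with $V(x_1)>0$, and let $0<\delta\le\varepsilon\lambda_1^2$. Then*

$$
\Sigma=\{p: V(\Phi^k(p))\le0\ \text{for all }k\ge0\}
$$

*is the graph of a Lipschitz map from $x_1^\perp$ to $\operatorname{span}\{x_1\}$. For $p_0\notin\Sigma$, let $\widehat p_0$ be the point of $\Sigma$ on the line $p_0+\operatorname{span}\{x_1\}$. Then no iterate vanishes, and*

$$
\sin\angle(p_k,x_1)\le2\,\delta^{-3/2}\,\frac{\|p_0\|}{\|p_0-\widehat p_0\|}\,e^{-\delta k},\qquad k\ge0. \tag{3.4}
$$

*Moreover, the matrix $J$ in (1.3) has spectral radius less than one.*

*Proof.* Let $\|x_1\|=1$ and $\beta=1/\lambda_1$. It suffices to treat $\delta=\varepsilon/\beta^2$. Setting $p=x_1$ and $p'=0$ in (3.3) gives

$$
\beta>\rho,\qquad V(x_1)\ge\varepsilon/(\beta^2-\rho^2)\ge\delta. \tag{3.5}
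$$

Write $V(\cdot,\cdot)$ for the bilinear form of $V$, and define

$$
|p|_V^2=\max_{c\in\mathbb R}\big(-V(p-cx_1)\big)=\frac{V(p,x_1)^2}{V(x_1)}-V(p).
$$

By the signature assumption, $|\cdot|_V$ is a seminorm with kernel $\operatorname{span}\{x_1\}$.

• *The component transverse to $x_1$ grows more slowly than $\rho^k$.* Given $p$, choose $c$ so that $V(\Phi(p)-c\beta x_1,x_1)=0$, and put $v=p-cx_1$. With $p'=cx_1$, inequality (3.3) becomes

$$
|\Phi(p)|_V^2+\varepsilon\|v\|^2\le-\rho^2V(v).
$$

Here $-V(v)$ is at most $\|v\|^2$ and at most $|p|_V^2$. Taking $p\notin\operatorname{span}\{x_1\}$ shows that $\varepsilon\le\rho^2$. With $r_\pm=(\rho^2\pm\varepsilon)^{1/2}$, we also obtain

$$
|\Phi(p)|_V\le r_-|p|_V,\qquad \operatorname{dist}(p,\operatorname{span}\{x_1\})\le\delta^{-1/2}|p|_V. \tag{3.6}
$$

From (3.5) and $\varepsilon\le\rho^2$,

$$
|p|_V^2\le\Big(\frac{\beta^2-\rho^2}{\varepsilon}+1\Big)\|p\|^2\le\delta^{-1}\|p\|^2.
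$$

If $p\in\Sigma$, then (3.3) with $p'=0$ gives $\varepsilon\|p\|^2\le-\rho^2V(p)\le\rho^2|p|_V^2$. Since $\Phi(\Sigma)\subset\Sigma$, it follows that

$$
\|\Phi^k(p)\|\le\delta^{-1/2}r_-^k|p|_V\qquad(p\in\Sigma). \tag{3.7}
$$

• *Differences inside the cone grow faster than $\rho^k$.* If $V(p-p')>0$, then (3.3) and $V\le\|\cdot\|^2$ give

$$
\|\Phi^k(p)-\Phi^k(p')\|^2\ge V\big(\Phi^k(p)-\Phi^k(p')\big)\ge r_+^{2k}V(p-p'). \tag{3.8}
$$

Comparison with (3.7) shows that $V(p-p')\le0$ whenever $p,p'\in\Sigma$. Write such a difference as $cx_1+w$ with $w\perp x_1$. Then $\delta c^2\le2|c|\,\|w\|+\|w\|^2$, and as $\delta<1$ this gives $|c|\le3\|w\|/\delta$. So $\Sigma$ is a Lipschitz graph over a subset of $x_1^\perp$.

• *Every line parallel to $x_1$ meets $\Sigma$.* Fix $p$ and $k$. As $|c|\to\infty$,

$$
c^{-1}\Phi^k(p+cx_1)=\Phi^k(x_1+p/c)\to\beta^kx_1.
$$

Hence $V(\Phi^k(p+cx_1),x_1)$ changes sign, and it vanishes at some $c=c_k$. There $V(\Phi^k(p+c_kx_1))\le0$. Because $\{V>0\}$ is forward invariant, $V(\Phi^j(p+c_kx_1))\le0$ for all $j\le k$. The case $j=0$ shows that the $c_k$ are bounded, and any limit point $c$ gives $p+cx_1\in\Sigma$.

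• *All other orbits converge.* An orbit that reaches zero never visits $\{V>0\}$, so it lies in $\Sigma$. Let $p_0\notin\Sigma$ and $\widehat p_k=\Phi^k(\widehat p_0)$. Since $|\widehat p_0|_V=|p_0|_V$, the bounds (3.6) and (3.7) show that both $\operatorname{dist}(p_k,\operatorname{span}\{x_1\})$ and $\|\widehat p_k\|$ are at most $\delta^{-1}r_-^k\|p_0\|$. Thus

$$
\|p_k-\widehat p_k\|\sin\angle(p_k,x_1)\le\|p_k\|\sin\angle(p_k,x_1)+\|\widehat p_k\|\le2\delta^{-1}r_-^k\|p_0\|.
$$

By (3.5) and (3.8), $\|p_k-\widehat p_k\|\ge\delta^{1/2}r_+^k\|p_0-\widehat p_0\|$. Finally, $r_-/r_+\le e^{-\varepsilon/\rho^2}\le e^{-\delta}$, which proves (3.4).

For the last claim, linearize the first inequality in (3.6) at $x_1$, using (2.2). This gives $\beta\,|[0;Jz]|_V\le r_-|[0;z]|_V$ for all $z$, so the spectral radius of $J$ is at most $r_-/\beta<1$. □

## 4. Global convergence theory.

We construct $V$ in two ways. The first applies to every matrix considered in [3, Theorem 6.3]. The second applies to fewer matrices but gives a sharp constant.

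### 4.1. A cone from the resolvent.

Suppose $\lambda_1$ is simple and strictly to the left of the other eigenvalues $\lambda_2,\dots,\lambda_n$. Then $\lambda_1$ is real, and $\mu_1\le\lambda_1<|\lambda_j|$ for $j\ge2$. Choose $\rho$ with $\max_{j\ge2}|\lambda_j|^{-1}<\rho<\lambda_1^{-1}$, and set

$$
R=\max_{|z|=\rho}\|(z-B)^{-1}\|,\qquad L=\frac1{\mu_1}-\frac1{\mu_n}+\|G-B\|\le\frac2{\mu_1}. \tag{4.1}
$$

We use the discrete Kalman–Yakubovich–Popov lemma [12, Theorem 2], which says the following. Let $(X,Y)$ be a real controllable pair, where $X$ has no eigenvalue of modulus one. Let $Q(v,e)$ be a real quadratic form whose Hermitian extension satisfies $Q((z-X)^{-1}Ye,e)\le0$ for all $|z|=1$ and all complex $e$. Then some real quadratic form $P$ satisfies $Q(v,e)+P(Xv+Ye)-P(v)\le0$ for all $v,e$.

**Lemma 4.1.** *If $\gamma LR<1$, then the hypotheses of Theorem 3.3 hold for the leftmost eigenpair, with $\varepsilon=(\rho\mu_1)^2(R^{-2}-\gamma^2L^2)$.*

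*Proof.* Apply the lemma just quoted with $X=B/\rho$, $Y=I/\rho$, and $Q=R^{-2}\|v\|^2-\|e\|^2$. The form $V_0=-P/\rho^2$ satisfies

$$
V_0(Bv+e)\ge\rho^2V_0(v)+R^{-2}\|v\|^2-\|e\|^2. \tag{4.2}
$$

With $e=0$, Lemma 3.2 gives the required signature and $V_0(x_1)>0$. The choices $v=0$ and $e=-Bv$, together with (3.1), give

$$
-\|v\|^2\le V_0(v)\le(\rho\mu_1)^{-2}\|v\|^2\quad\text{for all }v.
$$

Since $\rho\mu_1<1$, the form $V=(\rho\mu_1)^2V_0$ obeys $|V(v)|\le\|v\|^2$.

Lemma 3.1 gives $\|D_p-B\|\le L$, so $p\mapsto\tau(p)p-Bp$ has Lipschitz constant $L$. Hence, with $v=p-p'$, we have $\Phi(p)-\Phi(p')=Bv+e$ with $\|e\|\le\gamma L\|v\|$. Now (4.2) yields (3.3). □

### 4.2. A cone from the symmetric part.

Suppose instead that $\mu_1\le q\mu_2$ with $0<q<1$. Dividing $A$ and $N$ by $\mu_1$ changes neither (1.1) nor $\gamma$, $s$, and $\omega$, so we take $\mu_1=1$. Write vectors as $v=v_1u+w$ with $w\perp u$, and set

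$$
V(v)=v_1^2-q\|w\|^2,\qquad \rho=\frac{2q}{1+q}=1-\gamma_q=q(1+\gamma_q). \tag{4.3}
$$

**Lemma 4.2.** *Let $K_0$ be skew-adjoint with $K_0u=0$, and suppose*

$$
\widetilde\gamma:=\gamma+(1+\gamma)\|K-K_0\|/q<\gamma_q.
$$

*Then (3.3) holds with (4.3) and $\varepsilon=\rho q^2(\gamma_q-\widetilde\gamma)$ in each of the following cases:*

(a) *$q\ge2/3$, and $p,p'$ are arbitrary;*

(b) *$K_0=0$, and $\tau\le5q/4$ at all nonzero points of the segment from $p$ to $p'$.*

*Proof.* Let $B_0=(I+K_0)^{-1}G$. It fixes $u$, and it maps $u^\perp$ into itself with norm at most $q$. Also

$$
\|B-B_0\|=\|(I+K)^{-1}(K_0-K)B_0\|\le\|K-K_0\|.
$$

Define a norm $\Gamma$ by

$$
\Gamma(v)^2=v_1^2+q^2\|w\|^2+\frac{q^2\|w\|^2-\|B_0w\|^2}{\gamma_q}\ \ge\ q^2\|v\|^2.
$$

Appendix A shows that, in both cases, every nonzero point $\widetilde p$ of the segment satisfies

$$
\|(D_{\widetilde p}-B_0)v\|\le\Gamma(v)\qquad\text{for all }v. \tag{4.4}
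$$

Now write

$$
\Phi(p)=B_0p+E\big(\tau(p)p-B_0p\big)+(I-E)(B-B_0)p,
$$

put $v=p-p'$, and integrate (4.4) along the segment. We find $\Phi(p)-\Phi(p')=B_0v+e$ with $\|e\|\le\widetilde\gamma\,\Gamma(v)$.

Split $e=\alpha u+f$ with $f\perp u$. Young's inequality and (4.3) give

$$
(v_1+\alpha)^2\ge\rho\big(v_1^2-\alpha^2/\gamma_q\big),\qquad q\|B_0w+f\|^2\le\rho\big(\|B_0w\|^2+\|f\|^2/\gamma_q\big).
$$

Since $\|e\|^2/\gamma_q\le\widetilde\gamma\,\Gamma(v)^2$, we conclude that

$$
V(B_0v+e)\ge\rho\big(v_1^2-\|B_0w\|^2-\gamma_q\Gamma(v)^2\big)+\rho(\gamma_q-\widetilde\gamma)\Gamma(v)^2.
$$

The first bracket equals $(1-\gamma_q)v_1^2-(1+\gamma_q)q^2\|w\|^2=\rho V(v)$, and (3.3) follows. □

To identify the limit as the leftmost eigenvalue we use Ky Fan's inequality. Any two eigenvalues $\lambda,\lambda'$ of $A$, counted with algebraic multiplicity, satisfy

$$
\operatorname{Re}\lambda+\operatorname{Re}\lambda'\ge\mu_1+\mu_2. \tag{4.5}
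$$

Indeed, if they are placed first in a Schur form, the left side is the trace of a $2\times2$ compression of $H$. Consequently, a real eigenvalue below $(\mu_1+\mu_2)/2$ is simple and strictly leftmost.

### 4.3. Convergence with a fixed step size.

The two constructions combine with Theorem 3.3 to give the main result.

**Theorem 4.3.** *Let $A\in\mathbb R^{n\times n}$ have positive definite symmetric part $H$, let $N$ be real and nonsingular, and let $\gamma=\|I-hN^{-1}A\|_H$. Assume one of the following.*

(I) *The eigenvalue $\lambda_1$ is simple and strictly leftmost, and $\gamma LR<1$, with $\rho$, $L$, and $R$ as in section 4.1. In this case put*

$$
\delta=(\rho\mu_1\lambda_1)^2(R^{-2}-\gamma^2L^2).
$$

(II) *For some $q\in[2/3,1)$ we have $\mu_1\le q\mu_2$ and $\gamma+2\omega<\gamma_q$. In this case put*

$$
\delta=(\gamma_q-\gamma-2\omega)/3.
$$

*Then $A$ has a simple, strictly leftmost eigenvalue $\lambda_1$, with eigenvector $x_1$. There is a Lipschitz hypersurface $\Sigma$, meeting each line parallel to $x_1$ exactly once, such that (1.1) converges in angle to $x_1$ if and only if $p_0\notin\Sigma$. For such $p_0$, the bound (3.4) holds at every step. Furthermore, $J$ has spectral radius less than one, and the asymptotic estimates of Theorem 2.1 hold for every $r<1$ exceeding that radius.*

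*Proof.* Under (I), Lemma 4.1 supplies the hypotheses of Theorem 3.3.

Under (II), scale so that $\mu_1=1$. Let $\Pi$ be the orthogonal projector onto $u^\perp$, and take $K_0=\Pi K\Pi$. Then $(K-K_0)v=(v,u)Ku-(v,Ku)u$ with $Ku\perp u$, so $\|K-K_0\|=\omega$. Because $\gamma<1/5$ and $q\ge2/3$, we have $\widetilde\gamma\le\gamma+2\omega$ and $\rho q^2\ge16/45$. Lemma 4.2(a) therefore gives (3.3) for all $p,p'$, with $\varepsilon\ge\delta$.

The same lemma applies with $E=0$, that is, with $\Phi=B$. By Lemma 3.2, $B$ has exactly one eigenvalue outside the circle $|z|=\rho$. This eigenvalue is real, and its eigenvector $x_1$ has $V(x_1)>0$. The corresponding eigenvalue $\lambda_1=\theta(x_1)$ of $A$ satisfies

$$
1\le\lambda_1<1/\rho=(1+1/q)/2\le(\mu_1+\mu_2)/2.
$$

By (4.5) it is simple and strictly leftmost. Since $\delta\le\varepsilon\lambda_1^2$, Theorem 3.3 applies again.

In both cases, orbits in $\Sigma$ remain in the closed cone $\{V\le0\}$, so they cannot converge in angle to $x_1$. All other orbits obey (3.4), and so they eventually enter the neighborhood in Theorem 2.1. □

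Four comments are in order.

(1) The theorem assumes nothing about (1.2), uses one step size throughout, and imposes no symmetry or block structure on $N$. In exchange it requires $\gamma$ to be small enough, which the hypotheses of [3, Theorem 6.3] do not imply. Section 5 shows that $\gamma<1$ would not suffice.

(2) Condition (II) places no bound on $s$. If $A$ is normal and $\mu_1<\mu_2$, then $\omega=0$ and the $\mu_j$ are the real parts of the eigenvalues. When $\lambda_1<\operatorname{Re}\lambda_2\le\frac32\lambda_1$, with eigenvalues ordered by real part, the condition becomes

$$
\gamma<\frac{\operatorname{Re}\lambda_2-\lambda_1}{\operatorname{Re}\lambda_2+\lambda_1}.
$$

(3) Let $p_0$ have independent standard normal entries, and let $0<\eta<1/2$. Condition on the component of $p_0$ that is Euclidean-orthogonal to $x_1$. Then $\|p_0-\widehat p_0\|=\lambda_1^{1/2}|\xi-\xi_0|$, with $\xi$ standard normal and $\xi_0$ fixed. This is below $\lambda_1^{1/2}\eta$ with probability at most $\eta$. By Markov's inequality, $\|p_0\|^2>\eta^{-1}\operatorname{tr}H$ with probability at most $\eta$. Hence, with probability at least $1-2\eta$,

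$$
\sin\angle(p_k,x_1)\le2(\delta\eta)^{-3/2}(\operatorname{tr}H/\lambda_1)^{1/2}e^{-\delta k}\qquad\text{for all }k.
$$

(4) The hypotheses can hold uniformly under mesh refinement. The first test matrix in [3, section 6.3] is

$$
A=\operatorname{tridiag}(-1-\nu,\,2,\,-1+\nu),\qquad \nu=\frac1{20(n+1)}.
$$

Here $\|Sv\|_2\le2\nu\|v\|$ and $\mu_1^{1/2}=2\sin\frac{\pi}{2n+2}\ge\frac2{n+1}$, so $\omega\le s\le1/20$. Also $\mu_1/\mu_2\le1/3$. Thus (II) holds with $q=2/3$ for every $n\ge2$ and every preconditioner with $\gamma<1/10$. For instance, $N=H$ and $h=1$ give $\gamma=s$ and $\delta\ge1/60$. A random start then reaches any fixed accuracy, with any fixed probability below one, in $O(\log n)$ steps.

## 5. The critical quality of the preconditioner.

We now show that $\gamma_q$ separates success from possible failure for nearly symmetric matrices, for every $q\in(0,1)$. We also show that it is the best constant in (II).

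### 5.1. Below the threshold.

For small $q$ we treat the inside and the outside of a cone separately.

**Theorem 5.1.** *Let $0<q<1$ and $0\le\gamma_0<\gamma_q$. There is an $s_0>0$, depending only on $q$ and $\gamma_0$, with the following property. If $H$ is positive definite, $\mu_1\le q\mu_2$, $s\le s_0$, and $\gamma\le\gamma_0$, then $A$ has a simple, strictly leftmost eigenvalue $\lambda_1<\mu_2$, and (1.1) converges in angle to its eigenvector for all $p_0$ outside a closed set of measure zero.*

*Proof.* Take $\mu_1=1$, and let $\mathcal K=\{v_1u+w:\ w\perp u,\ q\|w\|^2<4v_1^2\}$. Write $\Phi=\Phi_0+\Lambda$, where

$$
\Phi_0(p)=Gp+E(\tau(p)-G)p,\qquad \Lambda=(I-E)(B-G),\qquad \|\Lambda\|\le2s.
$$

Put $r=q+\gamma_0(1+q)$, so that $r<1$.

• *The map $\Phi_0$ contracts $\mathcal K$ toward $u$.* Let $p=u+w\in\mathcal K$, $t=\|w\|$, and $g=(Gw,w)$. Then $g\le qt^2<4$ and $\|Gw\|^2\le qg$, so

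$$
\begin{aligned}
(1+t^2)\|(\tau(p)-G)p\|^2&=(1+t^2)(1+\|Gw\|^2)-(1+g)^2\\
&\le t^2+(2+q)g\ \le\ (1+q)^2t^2.
\end{aligned}
$$

Thus $E(\tau(p)-G)p=\alpha u+f$, with $f\perp u$, has norm at most $(r-q)t/\sqrt{1+t^2}$. It follows that $1+\alpha\ge q$. By the Cauchy–Schwarz inequality, $\|f\|-rt\alpha\le(r-q)t$, and hence $\|Gw+f\|\le rt(1+\alpha)$.

• *Orbits of $\Phi$ that enter $\mathcal K$ converge.* For $u+w\in\mathcal K$ and small $s$, define $\psi(w)\perp u$ by requiring $\Phi(u+w)$ to be a multiple of $u+\psi(w)$. When $\Lambda=0$, the last step gives $\|\psi(w)\|\le r\|w\|$, and so $\|\psi'(0)\|\le r$.

Regard $\psi$ as a function of $(w,\Lambda)$. Its first and second derivatives are bounded in terms of $q$ alone. This is because $\|G\|,\|E\|\le1$, $\|w\|^2<4/q$, and the denominator $(\Phi(u+w),u)$ is at least $q/2$ for small $s$. Hence, for some $c=c(q)$,

$$
\|\psi(w)\|\le r\|w\|+cs,\qquad \|\psi'(w)\|\le r+c(\|w\|+s).
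$$

Choose $t_1\in(0,1)$ with $r+2ct_1<1$ and $1+t_1^2<(1+1/q)/2$. Require $s_0\le t_1$ and $cs_0<(1-r)t_1$. Then every orbit of $\psi$ enters the ball $\|w\|\le t_1$, and $\psi$ is a contraction of that ball into itself. All these orbits converge to one fixed point.

The case $E=0$ shows that $A$ has an eigenvector $x_1=u+w$ with $\|w\|\le t_1$. This $w$ is fixed by $\psi$ for every $E$, so it is the common limit. The eigenvalue is $\lambda_1=\theta(x_1)\le1+t_1^2<(\mu_1+\mu_2)/2$. By (4.5) it is simple and strictly leftmost.

• *Almost every orbit enters $\mathcal K$.* Require also $\gamma_0+2s_0/q<\gamma_q$, and take $V$ and $\rho$ from (4.3). Outside $\mathcal K$ we have $V\le0$ and $\tau\le5q/(4+q)\le5q/4$. If an orbit $p_k$ never enters $\mathcal K$, Lemma 4.2(b) applies to each pair $(p_k,0)$. Summing the resulting inequalities with weights $\rho^{-2k}$ gives

$$
\varepsilon\sum_k\rho^{-2k}\|p_k\|^2\le-\rho^2V(p_0),
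$$

so $p_k=o(\rho^k)$.

Suppose two such orbits satisfy $V(p_0-p_0')>0$. Whenever $V(p_k-p_k')>0$, the function $4v_1^2-q\|w\|^2$ is convex on the segment from $p_k$ to $p_k'$. The segment therefore avoids $\mathcal K$, and Lemma 4.2(b) applies. By induction, $V(p_k-p_k')\ge\rho^{2k}V(p_0-p_0')$, which contradicts $p_k-p_k'=o(\rho^k)$.

The starting vectors whose orbits avoid $\mathcal K$ thus form a closed set that meets each line parallel to $u$ at most once. By Fubini's theorem it has measure zero. □

### 5.2. Above the threshold.

If $s=0$ and $\gamma<1$, the Rayleigh quotient never increases [2, section 4]. An eigenvector for $\lambda>\lambda_1$ has vectors with smaller Rayleigh quotient arbitrarily close to it, so it cannot attract a neighborhood. Beyond $\gamma_q$, an arbitrarily small skew part can destroy this property.

**Theorem 5.2.** *Let $0<q<1$, $\gamma_q<\gamma_0<1$, and $s_0>0$. For some $n$ there are a matrix $A\in\mathbb R^{n\times n}$ with positive definite symmetric part and a diagonal positive definite $N$ such that:*

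(i) *$\mu_1\le q\mu_2$, $s\le s_0$, and $\|I-N^{-1}A\|_H\le\gamma_0$;*

(ii) *$A$ has a simple, strictly leftmost eigenvalue $\lambda_1$;*

(iii) *for each $h\in(0,1]$, an eigenvector for a real eigenvalue $\lambda>\lambda_1$ attracts, in angle, all nearby starting vectors of (1.1).*

*If $N$ is only required to be nonsingular, one can in addition have $\omega=0$.*

*Proof.* Fix $g\in(\gamma_q,\gamma_0)$. Then $(1+g)q>1-g$, so we can fix $\lambda>1/q$ large enough that

$$
b:=(1-g)(\lambda-1)\le(1+g)(q\lambda-1). \tag{5.1}
$$

• *A nearly symmetric matrix with the single eigenvalue one.* Following Kahan [7, 8], let $X$ be the $m\times m$ strictly upper triangular matrix with entries $X_{jl}=1/(l-j)$ for $l>j$. For $v\in\mathbb C^m$,

$$
v^*Xv=-\frac1{2\pi}\int_0^{2\pi}\log(1-e^{i\varphi})\,\Big|\sum_jv_je^{-ij\varphi}\Big|^2d\varphi.
$$

Hence $\frac12(X+X^T)\ge-(\log2)I$ and $\|\frac12(X-X^T)\|_2\le\pi/2$. Testing with the constant vector shows that the largest eigenvalue $\ell$ of $\frac12(X+X^T)$ is at least $\log m-1$.

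The matrix $I-(1+b)X/\ell$ has the single eigenvalue one. For large $m$, a real orthogonal similarity (in the Euclidean sense) brings it to the form

$$
Z=\operatorname{diag}(d_1,\dots,d_m)+W,\qquad -b=d_1\le d_j\le1+g/2,
$$

where $W=-W^T$ and $\|W\|_2=O(1/\log m)$.

• *Factoring $Z$ into a preconditioner and a shifted matrix.* Put $g_1=1-g$ and $g_j=1+g$ for $j\ge2$, and define

$$
t_j=(g_j-d_j)/\lambda,\qquad a_j=g_j/t_j.
$$

These numbers lie in a compact subset of $(0,\infty)$ that does not depend on $m$. They satisfy $t_j(a_j-\lambda)=d_j$ and $a_1=1$. For $j\ge2$, (5.1) gives

$$
a_j\ge\frac{\lambda(1+g)}{1+g+b}\ge\frac1q.
$$

With $T=\operatorname{diag}(t_j)$, set

$$
A_0=\lambda I+T^{-1/2}ZT^{-1/2},\qquad A=A_0\oplus\lambda,\qquad N^{-1}=T\oplus\lambda^{-1}.
$$

Then $H=\operatorname{diag}(a_1,\dots,a_m,\lambda)$, so $\mu_1=1$, $\mu_2\ge1/q$, and $\|I-N^{-1}H\|_H=g$. Moreover,

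$$
s\le\|W\|_2/(1-g),\qquad \|I-N^{-1}A\|_H\le g+(1+g)s.
$$

This proves (i) for large $m$. Since $s\to0$ as $m\to\infty$, Theorem 5.1, applied with the exact preconditioner, gives (ii) and $\lambda_1<\mu_2\le\lambda$.

• *The wrong eigenvector attracts.* The last coordinate vector is an eigenvector of $A$ for $\lambda$. The matrix $J$ of Theorem 2.1 at this eigenvector is

$$
I+hT(\lambda-A_0)=T^{1/2}(I-hZ)T^{-1/2}.
$$

Its only eigenvalue is $1-h$, and (iii) follows.

• *Arranging that $\omega=0$.* Carry out the construction with a slightly smaller $q$, keeping $\gamma_q<\gamma_0$. One step of block elimination gives $Z=U_1Z'U_2$, where $Z'=(-b)\oplus Z''$ and $U_1,U_2$ are unit triangular. Each of $U_1-I$, $U_2-I$, and $Z'-Z$ has Euclidean norm $O(1/\log m)$.

Replace $Z$ by $Z'$ in $A_0$, and replace the block $T$ of $N^{-1}$ by $T^{1/2}U_2U_1T^{1/2}$. These changes tend to zero in norm, so (i) and (ii) hold for the original $q$ when $m$ is large. The first row and column of $A$ now vanish off the diagonal, so $\omega=0$. Finally, the new $J$ is similar to $I-hU_2U_1Z'$, which is similar to $I-hZ$. Hence (iii) still holds. □

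The dimension in this construction grows exponentially in $1/s_0$. The theorem concerns bounds that are uniform in $n$, and a particular matrix may tolerate a larger $\gamma$.

## 6. Summary.

For every real matrix with a simple, strictly leftmost eigenvalue, shifted to have a positive definite symmetric part, there is an explicit open set of preconditioners for which the fixed-step iteration (1.1) converges from all starting vectors outside a Lipschitz hypersurface. In terms of the bound $\mu_1/\mu_2\le q$, the critical quality of the preconditioner is $(1-q)/(1+q)$. This holds for nearly symmetric matrices with any $q$, and for matrices with $\omega=0$ and an arbitrarily large skew part when $q\ge2/3$.

We have not determined the critical value for a large skew part when $q<2/3$. There condition (II), used with $q=2/3$, guarantees convergence only for $\gamma+2\omega<1/5$. Complex leftmost pairs and block iterations also remain to be treated.

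## Appendix A. Lipschitz bound for the residual.

We prove (4.4), in the notation of section 4.2. Fix $p\ne0$, let $\tau=\tau(p)\in(0,1]$, and put

$$
z=(G-B_0)v=K_0B_0w.
$$

Since $z$ is orthogonal to $u$ and to $B_0w$, we have $(Gv,z)=\|z\|^2$ and $\|B_0w\|^2=\|Gw\|^2-\|z\|^2$. With Lemma 3.1, these identities give

$$
\|(D_p-B_0)v\|^2=\|(G-\tau)v\|^2+2(D_pv,z)-\|z\|^2, \tag{A.1}
$$

$$
\Gamma(v)^2=v_1^2+\frac{2q^2}{1-q}\|w\|^2-\frac{\|Gw\|^2}{\gamma_q}+\frac{\|z\|^2}{\gamma_q}. \tag{A.2}
$$

Here we used $1+1/\gamma_q=2/(1-q)$.

*Case (a): $q\ge2/3$.* By Young's inequality and Lemma 3.1,

$$
2(D_pv,z)\le(1+1/\gamma_q)\|z\|^2+(1-q)\tau(2-\tau)\|v\|^2.
$$

In view of (A.1) and (A.2), it suffices to prove

$$
\|(G-\tau)v\|^2+(1-q)\tau(2-\tau)\|v\|^2+\frac{\|Gw\|^2}{\gamma_q}\le v_1^2+\frac{2q^2}{1-q}\|w\|^2.
$$

Both sides are diagonal in an orthonormal eigenbasis of $G$. On $u$ the inequality reads $1-q\tau(2-\tau)\le1$. On an eigenvector with eigenvalue $\xi\in(0,q]$ it reads

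$$
(\xi-\tau)^2+(1-q)\tau(2-\tau)+\frac{\xi^2}{\gamma_q}\le\frac{2q^2}{1-q}.
$$

The left side is convex in each of $\xi$ and $\tau$, so we need only check the corners of $[0,q]\times[0,1]$. The corner $(0,0)$ is trivial, and $(q,0)$ gives equality. The corners $(q,1)$ and $(0,1)$ reduce, respectively, to

$$
(1-q)(2-q)\le q^2\qquad\text{and}\qquad(1-q)(2-q)\le2q^2.
$$

Both hold for $q\ge2/3$.

*Case (b): $K_0=0$ and $\tau\le5q/4$.* Now $z=0$, and we again compare (A.1) and (A.2) on eigenvectors of $G$. On $u$ we have $(1-\tau)^2\le1$. On the rectangle $[0,q]\times[0,5q/4]$, the convex function $(\xi-\tau)^2+\xi^2$ is at most $2q^2$ at each corner, and hence throughout. Since $\gamma_q<1$,

$$
(\xi-\tau)^2\le q^2+\frac{q^2-\xi^2}{\gamma_q}=\frac{2q^2}{1-q}-\frac{\xi^2}{\gamma_q}.
$$

This completes the proof of (4.4). □
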